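# Rescaling the Shortcut: A Short Proof of the Trade-off Theorem for Generalized Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized residual networks (GRNs) replace the plain sum of layer outputs in a ResNet by a learned combination. The main theorem of Heddes et al. (2025) states that, on a linear task, three GRN variants outperform a ResNet of equal size when the collective rank of its layers is below an explicit threshold. It also bounds the gain. We give a short, self-contained proof of the whole theorem with its original constants. We turn an arbitrary ResNet into a GRN with a rescaled shortcut and compare their errors coordinate by coordinate. This gives one inequality, from which all three thresholds and all three bounds follow by elementary algebra. The proof needs no characterization of the model classes, no optimal low-rank approximation, and no Gaussian integrals.

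## 1. Introduction

A residual network (ResNet) returns its input plus the outputs of all its layers (He et al., 2016). Several recent architectures learn the coefficients of this sum. The coefficients take up parameters that could have gone to the layers, so it is natural to ask when they pay for themselves.

Heddes et al. (2025) answer this question for the three GRNs behind their DeepCrossAttention architecture. Their Theorem 4.3, the theoretical result announced in their abstract, compares the best excess risks of a ResNet and a GRN with equally many parameters. Their proof has three stages:

1. It describes the functions each architecture can express, using induction on depth and the Woodbury identity.
2. It estimates the best risk in each class, using the Eckart–Young–Mirsky theorem and, for the third GRN, Gaussian moments of a ReLU gate.
3. It counts parameters and compares the estimates, with a separate quadratic inequality for the third GRN.

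**Directions that a ResNet cannot reach.** Consider the question: *can a ResNet double its input?* If its layer ranks sum to $r<d$, there are $d-r$ orthogonal directions into which no layer writes. In those directions the network copies its input, whatever its weights are. A GRN solves the task by doubling the weight of the shortcut from input to output. This mechanism turns out to account for the entire theorem.

**Our contribution.** We replace the first two stages by a direct comparison of two networks (Theorem 4.1), whose proof consists of two displayed lines and a subtraction. Because the comparison applies to every ResNet, we never need to find the best one. The same GRN serves for all three variants, so the ReLU gate can be switched off. In the third stage, a single calculation treats all variants and yields the trade-off theorem (Theorem 4.2). The argument also gives an explicit margin below each threshold, and it remains valid when the ResNet has nonlinear layers.

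## 2. Related Work

DenseFormer (Pagliardini et al., 2024), LAuReL (Menghani et al., 2024) and Hyper-Connections (Zhu et al., 2024) all learn how to combine the outputs of earlier layers. The work closest to ours is Heddes et al. (2025), which contains the only earlier proof of the trade-off theorem known to us. The model, the statement and the parameter counts are theirs. So is the idea of bounding the depth by the collective rank (their Lemma C.1). We reprove that bound by completing a square, and retain a term $1/16$ that they discard.

Approximating a matrix by a low-rank matrix plus a multiple of the identity is a well-established idea. It appears in probabilistic PCA (Tipping & Bishop, 1999), matrix ridge approximation (Zhang, 2014) and spectral shifting (Wang et al., 2016). Zhang also mentions splitting off the smallest eigenvalue, which is the shift used here. Passing to a subspace that a low-rank map misses is a standard step in proofs of the theorem of Eckart & Young (1936). Chen et al. (2026) study a related obstruction for networks with purely low-rank layers. Our step is to apply the shift in a basis taken from the competing ResNet, so that the unknown parts of the two errors cancel. No result from these papers is assumed in our proofs.

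## 3. Method

We first recall the architectures and then construct the network used in the proof.

**Notation.** The feature dimension is $d$, and $\|\cdot\|$ is the Euclidean norm. The target is a matrix $A\in\mathbb R^{d\times d}$ such that $A-I$ is symmetric positive definite. We write $\lambda_{\min}>0$ and $\lambda_{\max}$ for the extreme eigenvalues of $A-I$, and set $\kappa=\lambda_{\min}/\lambda_{\max}$.

### 3.1. Generalized Residual Networks (GRN)

An architecture specifies a depth $T\ge1$ and integer layer ranks $r_1,\dots,r_T\ge1$. Their sum is the *collective rank*. Layer $t$ is a matrix $V_t\in\mathbb R^{d\times d}$ of rank at most $r_t$. On input $x$, the network computes

$$
h_0=x,\qquad g_t=\sum_{i=0}^{t-1}b_{t,i}\,h_i,\qquad h_t=V_tg_t,
$$

and returns $g_{T+1}$. The variants differ in their residual weights $b_{t,i}$.

- **ResNet.** Every weight equals $1$.
- **GRN-v1.** The weights are learned scalars.
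- **GRN-v2.** The weights are learned diagonal matrices.
- **GRN-v3.** Each $b_{t,i}$ is a learned diagonal matrix plus the gate $\mathrm{ReLU}(w_t^{\mathsf T}h_i)\,I$, with $w_t\in\mathbb R^d$ learned.

Every GRN-v1 network is also a GRN-v2 network and, with $w_t=0$, a GRN-v3 network.

### 3.2. Rescaling the shortcut

Let $F$ be any ResNet of collective rank $r<d$. The ranges of its layers span a space of dimension at most $r$, and this space contains $F(x)-x$ for every $x$. Hence there is an orthonormal basis $e_1,\dots,e_d$ with

$$
e_i^{\mathsf T}F(x)=e_i^{\mathsf T}x\qquad\text{for all } i>r \text{ and all } x. \tag{3.1}
$$

Now take any GRN architecture, with depth $S$, layer ranks $s_1,\dots,s_S$ and collective rank $s\le r$. Let $P$ be the orthogonal projection onto the span of $e_1,\dots,e_s$, and define

$$
C=A-(1+\lambda_{\min})I,\qquad H(x)=(1+\lambda_{\min})\,x+PCx. \tag{3.2}
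$$

The architecture can compute $H$. Split $e_1,\dots,e_s$ into groups of sizes $s_1,\dots,s_S$, and let $P_t$ be the orthogonal projection onto the span of group $t$. Use $P_tC$, which has rank at most $s_t$, as layer $t$. Let every layer read only $x$. At the output, give weight $1+\lambda_{\min}$ to $x$ and weight $1$ to each layer. All these weights are scalars, so the construction works in all three variants.

## 4. Theoretical analysis

We state the comparison first and the trade-off theorem second. Complete proofs are given in the appendices.

### 4.1. Low-rank linear model

The response is $y=Ax+\epsilon$, where $\epsilon$ is noise and the input is isotropic, meaning $\mathbb E[xx^{\mathsf T}]=I$. The excess risk of a network $F$, and the best excess risk in a class $\mathcal C$, are

$$
\mathsf{ER}(F)=\mathbb E\|Ax-F(x)\|^2,\qquad \mathsf{ER}^*(\mathcal C)=\inf_{F\in\mathcal C}\mathsf{ER}(F).
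$$

The *gain* of a GRN architecture over a ResNet architecture is

$$
G=\mathsf{ER}^*(\mathcal C_{\rm res})-\mathsf{ER}^*(\mathcal C_{\rm GRN}),
$$

where the two classes consist of the functions that the architectures can compute.

**Theorem 4.1.** *Let $s\le r<d$. The gain of any GRN architecture of collective rank $s$ over any ResNet architecture of collective rank $r$ satisfies*

$$
G\ \ge\ (d-r)\lambda_{\min}^2-(r-s)(\lambda_{\max}-\lambda_{\min})^2. \tag{4.1}
$$

The first term is the saving in the directions that the ResNet cannot reach. The second is the cost of giving up $r-s$ units of rank.

### 4.2. Trade-off between excess risk and model size

We use the parameter counts of Heddes et al. (2025, Section 4.2 and Appendix C.1). A ResNet of collective rank $r$, their $r_*$, is charged $2dr$ parameters. A GRN of depth $S$ and collective rank $s$ is charged

$$
2ds+\frac{S(S-1)}2,\qquad 2ds+\frac{dS(S-1)}2,\qquad 2ds+\frac{dS(S+1)}2 \tag{4.2}
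$$

in variants 1, 2 and 3, respectively. As in their Lemma C.1, two architectures have the same size when their counts are equal. The condition $r<d$ is their standing assumption.

**Theorem 4.2** (Heddes et al., 2025, Theorem 4.3). *Fix a ResNet architecture of collective rank $r<d$. For $j\in\{1,2,3\}$, let $G_j$ be the gain over it of any GRN-v$j$ architecture of the same size. Put*

$$
\xi_0=\frac1{\pi(d^2-1)},\qquad \eta=\sqrt{\frac{(\kappa(1+\xi_0)-\xi_0)^2+\xi_0}{1+\xi_0}}.
$$

*(i) The GRN has the better trade-off, that is, $G_j>0$, whenever the corresponding condition holds:*

$$
\begin{aligned}
j=1:&\quad r/d\le\bigl(1+\kappa(\sqrt{\kappa^2+1}-\kappa)\bigr)^2-1,\\
j=2:&\quad r\le\bigl(1+\kappa(\sqrt{\kappa^2+d}-\kappa)\bigr)^2-1,\\
j=3:&\quad r\le\bigl(1+\eta(\sqrt{\eta^2+d}-\eta)\bigr)^2-1.6.
\end{aligned}
$$

*(ii) Whether or not these conditions hold,*

$$
\begin{aligned}
G_1&\ge(d-r)\lambda_{\min}^2-(\sqrt{d+r}-\sqrt d)^2(\lambda_{\max}^2-\lambda_{\min}^2),\\
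G_2&\ge(d-r)\lambda_{\min}^2-(\sqrt{1+r}-1)^2(\lambda_{\max}^2-\lambda_{\min}^2),\\
G_3&\ge\Bigl(d-\frac1{\pi(d+1)}-r\Bigr)\lambda_{\min}^2+\frac{\lambda_{\max}^2}{2\pi(d+1)}
-(\sqrt{1.6+r}-1)^2(\lambda_{\max}^2-\lambda_{\min}^2).
\end{aligned}
$$

### 4.3. Insights from the proof

**Role of the thresholds.** Under the $j$-th condition in (i), the proof gives the explicit margin

$$
G_j\ \ge\ \frac{2\kappa}{1+\kappa}\,(d-r)\lambda_{\min}^2. \tag{4.3}
$$

The margin arises because (4.1) charges $(\lambda_{\max}-\lambda_{\min})^2$ for each lost unit of rank, whereas the thresholds allow for $\lambda_{\max}^2-\lambda_{\min}^2$.

**Role of the gate.** The constants involving $\pi$ originate in Lemma B.1 of Heddes et al., which assumes Gaussian inputs. That lemma contains a small slip: it evaluates $\frac32+\frac{d-1}2$ as $\frac{d+1}2$. Our proof establishes the trade-off theorem with its constants as printed, for every isotropic input distribution. The retained term $1/16$ covers everything that the theorem credits to the gate.

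**Role of the parameter count.** Theorem 4.1 does not involve (4.2). It therefore also applies when the residual weights are counted differently, or when the ranks must be rounded down to fit a budget.

### 4.4. Extension to nonlinear models

The comparison depends only on where the ResNet's layers write, which gives the following extension.

**Proposition 4.3.** *Theorems 4.1 and 4.2 remain true if the ResNet has layers $z\mapsto V_t\varphi(U_tz)$, where $V_t\in\mathbb R^{d\times r_t}$, $U_t\in\mathbb R^{r_t\times d}$ and $\varphi$ is any measurable activation, while the GRN keeps its linear layers.*

## 5. Conclusion

The trade-off theorem for GRNs follows from one comparison. Rescaling the shortcut saves at least $\lambda_{\min}^2$ in each direction that a ResNet leaves untouched, and each unit of rank given up costs at most $(\lambda_{\max}-\lambda_{\min})^2$. Scalar residual weights already achieve every bound in the theorem. Showing that dimension-dependent or input-dependent weights are worth their additional parameters therefore calls for a different comparison.

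## A. Proof of Theorem 4.1

Let $F$ be any network in the ResNet class, and take $e_i$, $P$, $C$ and $H$ from Section 3.2. We have $0\preceq C\preceq(\lambda_{\max}-\lambda_{\min})I$, and isotropy gives $\mathbb E(v^{\mathsf T}x)^2=\|v\|^2$ for every $v$.

By (3.1), for $i>r$ the $i$-th coordinate of $Ax-F(x)$ is $e_i^{\mathsf T}(A-I)x=(Ce_i+\lambda_{\min}e_i)^{\mathsf T}x$. Since $e_i^{\mathsf T}Ce_i\ge0$,

$$
\mathsf{ER}(F)\ \ge\ \sum_{i>r}\|Ce_i+\lambda_{\min}e_i\|^2\ \ge\ (d-r)\lambda_{\min}^2+\sum_{i>r}\|Ce_i\|^2 .
$$

By (3.2), $Ax-H(x)=(I-P)Cx$, so

$$
\mathsf{ER}^*(\mathcal C_{\rm GRN})\ \le\ \mathsf{ER}(H)=\sum_{i>s}\|Ce_i\|^2 .
$$

Subtract the second line from the first. The terms $\|Ce_i\|^2$ with $i>r$ cancel, and each of the $r-s$ remaining ones is at most $(\lambda_{\max}-\lambda_{\min})^2$. Taking the infimum over $F$ gives (4.1). ∎

## B. Proof of Theorem 4.2

Let the GRN have depth $S$ and collective rank $s$, and put $q=r-s$. Equating (4.2) with $2dr$ gives the value of $q$ in the table below, and in particular $q\ge0$. The other columns define constants that let us treat the variants together.

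| $j$ | $q$ | $a$ | $c$ | $\theta$ | $\delta$ |
|---|---|---|---|---|---|
| 1 | $S(S-1)/(4d)$ | $\sqrt d$ | $d$ | $\kappa$ | $0$ |
| 2 | $S(S-1)/4$ | $1$ | $1$ | $\kappa$ | $0$ |
| 3 | $S(S+1)/4$ | $1$ | $1.6$ | $\eta$ | $1/16$ |

Set $u=\sqrt{r+c}-a$. Note that $d\ge2$, since $1\le r<d$.

**The lost rank.** Each $s_t$ is at least $1$, so $r=q+s\ge q+S$. For $j=1,2$ we have $S\ge2a\sqrt q$, hence $r+c\ge(\sqrt q+a)^2$. For $j=3$ we have $S+\frac12=2\sqrt{q+\delta}$, hence $r+c\ge q+S+\frac{25}{16}=(\sqrt{q+\delta}+1)^2$. In every case,

$$
\sqrt{q+\delta}\ \le\ u. \tag{B.1}
$$

**Part (ii).** Since $(\lambda_{\max}-\lambda_{\min})^2\le\lambda_{\max}^2-\lambda_{\min}^2$, Theorem 4.1 and (B.1) give

$$
G_j\ \ge\ (d-r)\lambda_{\min}^2-u^2(\lambda_{\max}^2-\lambda_{\min}^2)+\delta(\lambda_{\max}^2-\lambda_{\min}^2).
$$

For $j=1,2$ this is the claim. For $j=3$, the claim has $\frac{\lambda_{\max}^2-2\lambda_{\min}^2}{2\pi(d+1)}$ in place of the last term. That quantity is smaller, because $2\pi(d+1)\ge6\pi>16$.

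**Part (i).** After multiplication by $d$ when $j=1$, the $j$-th condition reads

$$
r+c\le\Bigl(a+\theta\bigl(\sqrt{a^2\theta^2+d}-a\theta\bigr)\Bigr)^2 .
$$

Taking square roots gives $u+a\theta^2\le\theta\sqrt{a^2\theta^2+d}$. Squaring this gives

$$
u^2\le\theta^2(d-2au). \tag{B.2}
$$

We claim that

$$
(\theta^2-\kappa^2)(d-2au)\le\delta(1-\kappa^2). \tag{B.3}
$$

For $j=1,2$ both sides vanish. For $j=3$, expanding the definition of $\eta$ gives $\eta^2-\kappa^2=\xi_0(1-\kappa)^2$, and (B.1) gives $u\ge(2S+1)/4\ge3/4$. Thus

$$
\xi_0(d-2u)\le\frac{d-3/2}{3(d^2-1)}\le\frac1{16}.
$$

The last inequality is equivalent to $(d-3)(3d-7)\ge0$, which holds for every integer $d$. Since $(1-\kappa)^2\le1-\kappa^2$, this proves (B.3).

Next, $(u+a)^2=r+c\ge r+a^2$ gives $d-2au\le d-r+u^2$. Together with (B.2) and (B.3), this yields

$$
u^2\le\kappa^2(d-r+u^2)+\delta(1-\kappa^2).
$$

Rearranging and using (B.1), we obtain

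$$
q(1-\kappa^2)\le(u^2-\delta)(1-\kappa^2)\le(d-r)\kappa^2 .
$$

Multiplying by $\lambda_{\max}^2\frac{1-\kappa}{1+\kappa}$ gives $q(\lambda_{\max}-\lambda_{\min})^2\le\frac{1-\kappa}{1+\kappa}(d-r)\lambda_{\min}^2$. Theorem 4.1 now gives (4.3), and in particular $G_j>0$. ∎

## C. Proof of Proposition 4.3

The vector $F(x)-x$ still lies in the span of the $r$ columns of $V_1,\dots,V_T$. Hence (3.1) holds in a suitable orthonormal basis, and this is the only property of $F$ used in Appendix A. The ResNet still has $2dr$ parameters, so Appendix B applies unchanged. ∎
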